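# A Short Proof of the Tight Gauss-Markov Bounds for Errors with an Uncertain Time Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A navigation filter in a safety-critical role must not understate its error covariance. Suppose that a sensor error is a scalar, stationary, first-order Gauss-Markov process (GMP) whose time constant lies in a known interval $[\tau_{\min},\tau_{\max}]\subset(0,\infty)$. García Crespillo, Joerger and Langel found the tightest stationary first-order GMP that bounds every such error. We give a short proof of their result in continuous time and for uniform sampling. Reciprocal spectra show that each model bounds exactly one interval of time constants, so the tightest model is obtained by matching two intervals. The same two coefficients appear in an identity for inverse covariance matrices, which proves the estimation error bound directly. The identity also gives the least initial variance for which the tight model remains bounding for all linear estimators and all horizons. It is $2k/(k+1)$ times the actual variance, where $k$ is the steady-state inflation factor. A three-epoch example shows that the initial variance stated in the 2020 preprint can be too small.

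## I. Introduction

Integrity monitoring relies on a predicted error distribution that is never optimistic. For snapshot estimators, distribution overbounding provides this assurance [1]. A Kalman filter (KF) combines many epochs, so its error also depends on how sensor errors are correlated in time. That correlation is commonly described by a first-order Gauss-Markov process (GMP), whose time constant is seldom known exactly.

In [2], [3], a bounding GMP was obtained by analyzing the KF error covariance, and [3] also determined the least initial variance of that model. In [4], a bound on the power spectral density (PSD) of the noise was shown to imply a bound on the estimation error. A tighter GMP was conjectured in [5] from Allan variance plots.

In [6], García Crespillo, Joerger and Langel derived the tightest stationary GMP. Their continuous-time argument examines two frequency limits, solves a constrained minimization graphically, and then excludes crossings at intermediate frequencies. The discrete-time parameters require a second calculation, and the passage to estimation errors relies on [4]. The initial variance of a non-stationary variant is found by a numerical study of $2\times2$ determinants.

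That work was continued in a thesis [7] and a journal article [8], whose full texts we could not consult. As we recall it, [8] uses the fact that the PSD inequality is affine in $\omega^2$ once denominators are cleared, and gives a revised discrete-time initial variance equivalent to Eq. (18) below. We claim no priority for that observation or that value.

In this paper, we compare inverses throughout. The reciprocal PSD settles bounding and tightness together, with no minimization problem or crossing argument. The inverse covariance matrix then gives both the estimation guarantee and the initial variance, without the theorem of [4], KF covariance propagation, or determinants. The ingredients are classical: the bilinear transform, the tridiagonal inverse of the GMP covariance matrix [9], and a discrete version of the expansion of the Onsager-Machlup functional [10] into squares and boundary terms.

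The stationary results of [6] are proved in full. Its initial variance, Eq. (33) of [6], does not in general give a bound, so we prove the corrected statement and give a counterexample to the original.

Sections II and III treat the stationary bound in continuous and discrete time. Section IV proves the estimation guarantee and finds the least initial variance. Section V gives a KF example, and Section VI concludes.

## II. Stationary GMP Bound in Continuous Time

### A. Problem Statement

The actual error $a(t)$, $t\ge0$, is a scalar zero-mean Gaussian process with covariance $\sigma^2e^{-|t-t'|/\tau}$, where $\sigma^2>0$ and
$$0<\tau_{\min}\le\tau\le\tau_{\max}<\infty .$$
Covariances and spectra are proportional to $\sigma^2$, so an uncertain variance can be replaced by its largest value. We choose units in which $\sigma^2=1$.

A *model* is a process
$$d\hat a=-\frac{\hat a}{\hat\tau}\,dt+\sqrt{\frac{2k}{\hat\tau}}\,dw,\qquad \hat a(0)\sim\mathcal N(0,k_0),\tag{1}$$
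where $\hat\tau,k,k_0>0$ and $w$ is a standard Wiener process independent of $\hat a(0)$. Its covariance is
$$E[\hat a(t)\hat a(t')]=k\,e^{-|t-t'|/\hat\tau}-(k-k_0)\,e^{-(t+t')/\hat\tau}.\tag{2}$$
The model is stationary when $k_0=k$. The actual error is the case $\hat\tau=\tau$, $k=k_0=1$.

Let $a$ enter a known linear system as process or measurement noise. The initial state and the other noises are independent of $a$ and have zero means and known covariances. If a finite vector $\mathbf a$ of samples enters the system, any linear estimator has error $\mathbf C\mathbf a+\mathbf e$, with $\mathbf C$ deterministic and $\mathbf e$ independent of $\mathbf a$.

Let $\mathbf P$ be the covariance of this error, and let $\hat{\mathbf P}$ be its covariance when $\hat a$ replaces $a$. A KF designed with the model reports $\hat{\mathbf P}$. If $\mathbf R$ and $\hat{\mathbf R}$ are the covariance matrices of the samples of $a$ and $\hat a$, then
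$$\hat{\mathbf P}-\mathbf P=\mathbf C(\hat{\mathbf R}-\mathbf R)\mathbf C^T .$$
We therefore call the model *overbounding* if, for every $\tau\in[\tau_{\min},\tau_{\max}]$,
$$\hat{\mathbf R}\succeq\mathbf R\quad\text{on every finite set of times.}\tag{3}$$
In discrete time, only the times $0,\Delta t,2\Delta t,\dots$ are considered.

Condition (3) gives $\hat{\mathbf P}\succeq\mathbf P$. The same holds, by mean-square convergence of Riemann sums, when the error contains integrals of $a$ with piecewise continuous weights over a finite horizon. Independent error sources can be treated separately because their contributions add. Section V shows that (3) is also necessary for a guarantee that covers all systems, even if only KFs designed with the model are used.

We first solve the problem as it is posed in [6]: find the stationary model of least variance whose PSD $\hat S$ bounds every admissible PSD $S$ at every frequency.

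### B. Derivation of the Tight Model

The actual PSD is $S(\omega)=2\tau/(1+\omega^2\tau^2)$, and that of a stationary model is $\hat S(\omega)=2k\hat\tau/(1+\omega^2\hat\tau^2)$. Describe the model by the two numbers
$$L=\hat\tau/k,\qquad U=k\hat\tau .$$
Then $2/\hat S=1/U+L\omega^2$, and
$$\frac2{S(\omega)}-\frac2{\hat S(\omega)}=\Big(\frac1\tau-\frac1U\Big)+(\tau-L)\,\omega^2.\tag{4}$$
This is nonnegative for all $\omega$ exactly when both coefficients are nonnegative, that is, when
$$L\le\tau\le U.\tag{5}$$
The bounding models are therefore those for which $[L,U]$ contains $[\tau_{\min},\tau_{\max}]$. Enlarging $[L,U]$ strictly raises the variance $k=\sqrt{U/L}$ and cannot lower $\hat S$ at any frequency. The best choice is to make the two intervals equal.

**Thus, among stationary models with a bounding PSD, the model**
$$\hat\tau=\sqrt{\tau_{\min}\tau_{\max}},\qquad k=\sqrt{\tau_{\max}/\tau_{\min}}\tag{6}$$
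**is the only one of least variance, and it has the least PSD at every frequency.**

## III. Stationary GMP Bound in Discrete Time

Sampling Eq. (1) at intervals $\Delta t>0$ gives
$$\hat a_n=\hat\alpha\,\hat a_{n-1}+\sqrt{k(1-\hat\alpha^2)}\,w_n,\qquad\hat\alpha=e^{-\Delta t/\hat\tau},\tag{7}$$
where the $w_n$ are standard normal and independent of each other and of $\hat a_0$. Put $\alpha=e^{-\Delta t/\tau}$. The role of the time constant is now played by
$$\theta=\frac{1+\alpha}{1-\alpha}=\coth\frac{\Delta t}{2\tau},$$
which increases from $1$ to $\infty$ with $\tau$. Define $\hat\theta,\theta_{\min},\theta_{\max}$ in the same way, and let
$$L_d=\hat\theta/k,\qquad U_d=k\hat\theta,\qquad A=\frac1\theta-\frac1{U_d},\qquad B=\theta-L_d .$$
With $\phi=\omega\Delta t/2\in[0,\pi/2]$, the PSD of the sampled error satisfies
$$\frac{\Delta t}{S_d(\omega)}=\frac{1+\alpha^2-2\alpha\cos2\phi}{1-\alpha^2}=\frac{\cos^2\phi}{\theta}+\theta\sin^2\phi .$$
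For a stationary model, $\Delta t/\hat S_d=\cos^2\phi/U_d+L_d\sin^2\phi$. Hence
$$\frac{\Delta t}{S_d(\omega)}-\frac{\Delta t}{\hat S_d(\omega)}=A\cos^2\phi+B\sin^2\phi,\tag{8}$$
which is nonnegative at all frequencies exactly when $A,B\ge0$, that is, when
$$L_d\le\theta\le U_d.\tag{9}$$
As in Section II, the best choice is $[L_d,U_d]=[\theta_{\min},\theta_{\max}]$.

**Thus, among stationary models with a bounding discrete-time PSD, the model**
$$\hat\theta=\sqrt{\theta_{\min}\theta_{\max}},\qquad k=\sqrt{\theta_{\max}/\theta_{\min}}\tag{10}$$
**is the only one of least variance, and it has the least PSD at every frequency.** Since $\hat\theta>1$, it has a valid time constant $\hat\tau=\Delta t/\ln[(\hat\theta+1)/(\hat\theta-1)]$. Appendix B recovers the longer expressions of [6].

## IV. Non-Stationary GMP Bound

We now allow any $k_0>0$ and test condition (3) directly. Setting $k_0=k$ will give the estimation guarantee for the stationary models.

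### A. Inverse Covariance Identity

Consider the epochs $0,\dots,N$ of a uniform grid and a vector $\mathbf x=(x_0,\dots,x_N)^T$. By Eq. (7), an invertible matrix $\mathbf W$ maps the model samples to the standard normal vector $(\hat a_0/\sqrt{k_0},w_1,\dots,w_N)$. Therefore $\hat{\mathbf R}^{-1}=\mathbf W^T\mathbf W$, or
$$\mathbf x^T\hat{\mathbf R}^{-1}\mathbf x=\frac{x_0^2}{k_0}+\frac1k\sum_{n=1}^N\frac{(x_n-\hat\alpha x_{n-1})^2}{1-\hat\alpha^2}.\tag{11}$$
Let $m_n=(x_n+x_{n-1})/2$ and $d_n=(x_n-x_{n-1})/2$. Squaring $x_n-\hat\alpha x_{n-1}=(1-\hat\alpha)m_n+(1+\hat\alpha)d_n$ gives
$$\frac{(x_n-\hat\alpha x_{n-1})^2}{1-\hat\alpha^2}=\frac{m_n^2}{\hat\theta}+\hat\theta\,d_n^2+\frac{x_n^2-x_{n-1}^2}{2}.\tag{12}$$
The last term telescopes in Eq. (11). The same formulas hold for the actual error, with $\hat\theta=\theta$ and $k=k_0=1$. Subtracting,
$$\boxed{\;\mathbf x^T(\mathbf R^{-1}-\hat{\mathbf R}^{-1})\mathbf x=\gamma x_0^2+\delta x_N^2+\sum_{n=1}^N\big(A\,m_n^2+B\,d_n^2\big)\;}\tag{13}$$
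where $A$ and $B$ are the coefficients in Eq. (8), and
$$\gamma=\frac{k+1}{2k}-\frac1{k_0},\qquad\delta=\frac{k-1}{2k}.$$

Inversion reverses the order of positive definite matrices, as is seen from $\mathbf c^T\mathbf M^{-1}\mathbf c=\max_{\mathbf x}(2\mathbf c^T\mathbf x-\mathbf x^T\mathbf M\mathbf x)$. Hence (3) holds on the grid exactly when Eq. (13) is nonnegative for all $N$ and $\mathbf x$.

### B. Bounding Conditions on a Grid

*Sufficiency.* Suppose that
$$L_d\le\theta\le U_d\qquad\text{and}\qquad k_0\ge\frac{2k}{k+1}.\tag{14}$$
Then $k=\sqrt{U_d/L_d}\ge1$, so all four coefficients in Eq. (13) are nonnegative and (3) holds. For a stationary model, the second condition follows from the first, because $k\ge1$ implies $k\ge2k/(k+1)$.

*Necessity.* Suppose that (3) holds. Take $x_n=\rho^n$ with $|\rho|<1$, and put $s=(1+\rho)/(1-\rho)$. As $N\to\infty$, we have $x_N\to0$, $\sum m_n^2\to s/4$ and $\sum d_n^2\to1/(4s)$. Hence
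$$\gamma+\tfrac14\,(As+B/s)\ge0\qquad\text{for all }s>0 .$$
Letting $s\to\infty$, letting $s\to0$, and taking the infimum over $s$ give, in turn,
$$A\ge0,\qquad B\ge0,\qquad\gamma+\tfrac12\sqrt{AB}\ge0.\tag{15}$$
So the first condition in (14) is always necessary. For the parameters (10), $A=0$ at $\tau=\tau_{\max}$. This forces $\gamma\ge0$, so the second condition is then necessary too.

### C. Extension to Continuous Time

Any finite set of nonnegative rational times lies on a uniform grid, and the covariance (2) is continuous. Therefore (3) holds in continuous time exactly when it holds for every $\Delta t$. Consider the ratio
$$r=\frac{\theta}{\hat\theta}=\frac{\tanh\big(\Delta t/(2\hat\tau)\big)}{\tanh\big(\Delta t/(2\tau)\big)}.\tag{16}$$
It lies between $1$ and $\tau/\hat\tau$, because $\tanh u$ increases and $(\tanh u)/u$ decreases for $u>0$. It tends to $\tau/\hat\tau$ as $\Delta t\to0$.

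Condition (9) reads $1/k\le r\le k$, and condition (5) reads $1/k\le\tau/\hat\tau\le k$. So (9) holds on every grid exactly when (5) holds. It follows that (5) is necessary for (3), and that it is sufficient when $k_0\ge2k/(k+1)$. Moreover,
$$AB=\Big(1-\frac rk\Big)\Big(1-\frac1{kr}\Big).\tag{17}$$
For the parameters (6) and $\tau=\tau_{\max}$, we have $r\to k$ and $AB\to0$ as $\Delta t\to0$. Eq. (15) again forces $\gamma\ge0$.

### D. Tightness of the Estimation Error Bound

Let $(\hat\tau,k)$ be the stationary model (6), and let $(\tau',k')$ be any overbounding stationary model. By (5), $\tau'/k'\le\tau_{\min}=\hat\tau/k$ and $k'\tau'\ge\tau_{\max}=k\hat\tau$. Equivalently,
$$\frac{\tau'}{k'/k}\le\hat\tau\le(k'/k)\,\tau'.$$
This is condition (5) with the tight model, rescaled to unit variance, in the role of the actual error. Hence $\hat{\mathbf R}'\succeq\hat{\mathbf R}$. On a fixed grid, the same argument applies to (10) with $\theta$ in place of $\tau$.

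The reported KF covariances are ordered in the same way. Drive the KF designed for $(\tau',k')$ with noise from the tight model. Its error covariance is at most the one it reports. By KF optimality, that error covariance is at least the one reported by the KF designed for the tight model.

**Thus, with the parameters (6) in continuous time, or (10) on a fixed uniform grid, the following statements hold.**

1. **The stationary model is overbounding. In every linear system of Section II-A, its KF reports the least error covariance among KFs designed with overbounding stationary models.**
2. **With $\hat\tau$ and $k$ held at these values, the model is overbounding if and only if**
$$k_0\ge\frac{2k}{k+1}.\tag{18}$$

In the original units, the least initial variance in continuous time is $2\sigma^2/(1+\sqrt{\tau_{\min}/\tau_{\max}})$. By Eq. (2), lowering $k_0$ from $k$ to $2k/(k+1)$ subtracts a decaying positive semidefinite term from the covariance. This tightens the model during the transient and leaves its steady state unchanged. Appendix A gives the least $k_0$ for other parameter choices on a fixed grid, including (6).

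## V. Example Kalman Filter Evaluation

Any violation of (3) appears as an optimistic KF. Fix a vector $\mathbf c$, put $\mathbf h=\hat{\mathbf R}\mathbf c$, and estimate a constant $b\sim\mathcal N(0,1)$, independent of $a$, from
$$z_n=h_nb+a_n,\qquad n=0,\dots,N .$$
The state-augmented KF computes the conditional mean and variance of $b$ under the model. At the last epoch these are $\hat b=\hat P\,\mathbf c^T\mathbf z$ and $\hat P=1/(1+\mathbf c^T\hat{\mathbf R}\mathbf c)$. Since $\hat b-b=\hat P(\mathbf c^T\mathbf a-b)$, the true error variance $P$ satisfies
$$\frac P{\hat P}=\frac{1+\mathbf c^T\mathbf R\mathbf c}{1+\mathbf c^T\hat{\mathbf R}\mathbf c}.\tag{19}$$
If (3) fails, some $\mathbf c$ makes this ratio exceed one.

We apply this test to Eq. (33) of [6], which allows the initial inflation factor
$$k_0=\frac{k(1-\hat\alpha^2)-1+\alpha_{\min}^2}{k(1-\hat\alpha^2)-1-\hat\alpha^2+2\hat\alpha\alpha_{\min}},\qquad\alpha_{\min}=e^{-\Delta t/\tau_{\min}}.\tag{20}$$
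Let $\alpha$ range over $[1/5,\,5/7]$, so that $\theta$ ranges over $[3/2,\,6]$. Eq. (10) gives $k=2$ and $\hat\alpha=1/2$. Eq. (20) then gives $k_0=6/5$, whereas Eq. (18) requires $4/3$. For $k_0=6/5$, $\alpha=1/5$ and three epochs,
$$\hat{\mathbf R}=\begin{bmatrix}1.2&0.6&0.3\\0.6&1.8&0.9\\0.3&0.9&1.95\end{bmatrix},\qquad\mathbf R=\begin{bmatrix}1&0.2&0.04\\0.2&1&0.2\\0.04&0.2&1\end{bmatrix}.$$
Every $2\times2$ principal submatrix of $\hat{\mathbf R}-\mathbf R$ is positive semidefinite, which is the condition examined in [6]. However, $\mathbf c=(6,-3,1)^T$ gives exactly
$$\mathbf c^T\hat{\mathbf R}\mathbf c=37.95<38.08=\mathbf c^T\mathbf R\mathbf c .$$
By Eq. (19), the corresponding KF understates its error variance. Checking epochs in pairs is therefore not enough.

## VI. Conclusion

For a scalar stationary GMP error of given variance, a stationary first-order model bounds exactly the time constants in $[\hat\tau/k,\,k\hat\tau]$. Matching this interval to the uncertainty interval gives the tight model of [6], and replacing $\tau$ by $\coth(\Delta t/(2\tau))$ gives its uniformly sampled counterpart. One telescoping identity turns these spectral bounds into estimation error bounds. For the tight parameters, it also shows that $2k/(k+1)$ is the least initial inflation factor that is valid for all linear estimators and horizons.

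## Appendix A: Least Initial Variance for Other Model Parameters

Fix $\Delta t$ and any $(\hat\tau,k)$ for which (9) holds throughout the uncertainty interval. By Section IV-C, this includes the parameters (6). We show that the necessary conditions (15) are also sufficient.

Put $g=\sqrt{AB}$. Eq. (17) and $r+1/r\ge2$ give
$$g^2=1+\frac1{k^2}-\frac{r+1/r}{k}\le\Big(1-\frac1k\Big)^2,$$
so $g\le2\delta$. Also,
$$Am_n^2+Bd_n^2\ge-2g\,m_nd_n=\frac g2\,(x_{n-1}^2-x_n^2).$$
After summation, Eq. (13) is at least $(\gamma+g/2)x_0^2+(\delta-g/2)x_N^2$, which is nonnegative under (15).

The model is therefore overbounding exactly when $\gamma+g/2\ge0$ for every admissible $\tau$. The value of $g$ is least when $\max(r,1/r)$ takes its largest value, $\mu=\max(\theta_{\max}/\hat\theta,\ \hat\theta/\theta_{\min})$. Hence the exact condition on this grid is
$$k_0\ge\frac{2k}{k+1+\sqrt{(k-\mu)(k-1/\mu)}}.\tag{21}$$
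For the parameters (10), $\mu=k$ and Eq. (21) reduces to Eq. (18). For the parameters (6) with $\tau\in[10,100]$ s and $\Delta t=1$ s, the threshold is about $1.510$, whereas Eq. (20) gives about $1.486$.

## Appendix B: Expanded Discrete-Time Parameters

Let $\alpha_{\min}$ and $\alpha_{\max}$ be the values of $\alpha$ at $\tau_{\min}$ and $\tau_{\max}$, and put
$$p=\sqrt{(1+\alpha_{\min})(1+\alpha_{\max})},\qquad q=\sqrt{(1-\alpha_{\min})(1-\alpha_{\max})}.$$
Eq. (10) gives $\hat\theta=p/q$, and therefore
$$k=\frac{pq}{(1+\alpha_{\min})(1-\alpha_{\max})},\qquad e^{\Delta t/\hat\tau}=\frac{p+q}{p-q}=\frac{1+\alpha_{\min}\alpha_{\max}+pq}{\alpha_{\min}+\alpha_{\max}}.$$
These are Eqs. (54) and (55) of [6], apart from a misprinted sign in the denominator of Eq. (54).

## References

[1] B. DeCleene, "Defining pseudorange integrity: Overbounding," in *Proc. ION GPS*, 2000, pp. 1916–1924.

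[2] V. A. Tupysev, O. A. Stepanov, A. V. Loparev, and Y. A. Litvinenko, "Guaranteed estimation in the problems of navigation information processing," in *Proc. IEEE CCA/ISIC*, 2009, pp. 1672–1677.

[3] S. Langel, O. García Crespillo, and M. Joerger, "Overbounding the effect of uncertain Gauss-Markov noise in Kalman filtering," *NAVIGATION*, vol. 68, no. 2, pp. 259–276, 2021.

[4] S. Langel, O. García Crespillo, and M. Joerger, "A new approach for modeling correlated Gaussian errors using frequency domain overbounding," in *Proc. IEEE/ION PLANS*, 2020.

[5] O. García Crespillo, M. Joerger, and S. Langel, "Overbounding GNSS/INS integration with uncertain GNSS Gauss-Markov error parameters," in *Proc. IEEE/ION PLANS*, 2020.

[6] O. García Crespillo, M. Joerger, and S. Langel, "Tight bounds for uncertain time-correlated errors with Gauss-Markov structure," arXiv:2009.09495, 2020.

[7] O. García Crespillo, "GNSS/INS Kalman filter integrity monitoring with uncertain time correlated error processes," Ph.D. thesis no. 7634, EPFL, 2022.

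[8] O. García Crespillo, S. Langel, and M. Joerger, "Tight bounds for uncertain time-correlated errors with Gauss-Markov structure in Kalman filtering," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 59, no. 4, 2023.

[9] M. Kac, W. L. Murdock, and G. Szegő, "On the eigen-values of certain Hermitian forms," *J. Rational Mech. Anal.*, vol. 2, pp. 767–800, 1953.

[10] L. Onsager and S. Machlup, "Fluctuations and irreversible processes," *Phys. Rev.*, vol. 91, pp. 1505–1512, 1953.
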